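# The Cycle Rank of a Cascade Sets the Minimax Rate for Separating Influence from Homophily on Bounded-Degree Networks with Known Transmission Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an independent cascade in which each infected vertex adopts a message that is, on average, a mixture of its own bias and the messages of the unobserved neighbors that infected it. Magner (2022) posed the problem of estimating the mixing weight from one cascade when all vertices share a bias. We give every vertex an arbitrary unknown bias, so that neighbors can agree without influencing one another.

Suppose that degrees are bounded, that the transmission probabilities are known and bounded away from 0 and 1, and that the noise variance is at least a small constant. We show that the minimax error is of order $(1+\chi)^{-1/2}$, where $\chi$ is the number of independent cycles in the infected subgraph after the seeds are merged. The upper bound is attained in linear time and comes with a finite-sample confidence interval. The lower bound holds on every such graph. Uniformly consistent estimation is therefore possible if and only if $\chi\to\infty$ in probability.

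A second estimator needs no degree bound. On Erdős–Rényi graphs of mean degree $D\to\infty$ with $D=o(\sqrt n)$, its error is $O_P(\sqrt{D/n})$, given one seed, a fixed transmission probability and influence bounded away from 1. Finally, we show that knowledge of the transmission probabilities cannot be dropped.

**Keywords:** spreading processes, independent cascade, social influence, homophily, minimax estimation, cycle rank

## 1. Introduction

A story that spreads through a network carries opinions with it. Magner (2022) modeled this by attaching a real-valued *message* to each vertex infected by an independent cascade. The message is a noisy mixture of a bias and the messages of the vertex's infectors. The mixing weight determines whether changing one person's opinion would change anyone else's, and the goal is to learn it from a single cascade.

That model gives the whole population one bias, so any correlation between the messages of neighbors must be caused by influence. In a social network, however, people tend to be linked to others who already think as they do. This is *homophily*. We determine when the two explanations can be told apart.

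**Estimation of influence under arbitrary biases.** Each vertex $v$ has its own unknown bias $b_v$, as in the opinion model of Friedkin and Johnsen (1990). Its message has mean $(1-\beta)b_v+\beta R_v$, where $R_v$ is a weighted average of its infectors' messages. The biases may depend on the graph in any way. We know the graph, the weights and the transmission probabilities. We observe the infection times and messages of one cascade, but not the infectors, and we want to estimate $\beta$.

**Challenges inherent in the problem.**

- There is one nuisance parameter for each observed message, and uninfected vertices give no observation.
- A single failed transmission can reroute the whole cascade, so the exposures of distant vertices may be strongly dependent.
- The neighbor who might have infected $v$ can itself have been influenced by $v$. On a 4-cycle, this feedback defeats the obvious comparison between two routes.

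Our starting point is that a vertex on a cycle can be reached from two directions. Chance decides the direction, while the vertex's bias is the same either way. We show that, with bounded degrees, the cascade supplies a constant amount of information per cycle that it closes. Against the worst biases it supplies no more.

### 1.1. Prior work/State of the art

Magner (2022) approximates the likelihood of the common-bias model by a local central limit theorem. That paper asks for more realistic opinion models and for convergence rates in terms of graph structure. We use its model, but none of its theorems. Thompson et al. (2026) fit opinion models with unobserved attention by expectation-maximization, and note that their fits do not support causal claims.

**Influence versus homophily.** Manski (1993) showed that peer effects can be unidentified, and Shalizi and Thomas (2011) showed that latent homophily and contagion are generically confounded in observational data. Positive results restrict the confounding or require additional variables. Examples are exogenous covariates (Bramoullé et al., 2009), block or latent-space structure (McFowland and Shalizi, 2023), and negative controls (Egami and Tchetgen Tchetgen, 2024). Other work gives bounds in place of point estimates (Ver Steeg and Galstyan, 2013; Clark, 2026). Hayes and Levin (2024) show that even identified effects may be inestimable when degrees grow. Anagnostopoulos et al. (2008) use adoption times to test whether adoption itself is contagious. Our question concerns the content carried by a known contagion.

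**Methods that we build on.** Using a known source of randomness to remove confounding is the principle behind inverse-probability weighting under interference (Aronow and Samii, 2017) and recentered instruments (Borusyak and Hull, 2023). Our estimators follow this principle. The consistency theorems in those works require conditions on the dependence among exposures, which we do not impose. We instead condition on everything outside well-separated sets, as in the coding method of Besag (1974).

The lower bound uses three standard tools. These are the equivalence of broadcasting and the Ising model on trees (Evans et al., 2000), an edge representation in the style of Edwards and Sokal (1988), and concentration by coupling (Kontorovich and Ramanan, 2008). We are not aware of an earlier result that identifies the minimax rate under arbitrary homophily with the cycle rank of a cascade.

### 1.2. Our contributions

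Assume bounded degrees, known transmission probabilities bounded away from 0 and 1, and a small positive lower bound on the noise variance. We give a linear-time estimator with error $O_P((1+\chi)^{-1/2})$ for all biases (Theorem 4). We prove a matching minimax lower bound on every such graph (Theorem 5). Thus the effective sample size is the number of cycles. On a tree with one seed, a cascade of any size leaves a constant minimax error.

We also give a confidence interval that is valid for all degrees (Theorem 8). For one seed, a fixed transmission probability and $\beta$ bounded away from 1, we bound the associated error on Erdős–Rényi graphs with $1\ll D\ll\sqrt n$ (Corollary 9). Proposition 10 shows that unrestricted unknown transmission probabilities can make $\beta$ unidentifiable.

### 1.3. Organization of the paper

Section 2 defines the model and the estimators and states the results. Section 3 lists open problems, Section 4 collects notation, and Section 5 contains the proofs.

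## 2. Main results

### 2.1. Problem statement and notation

Let $G$ be a simple graph on $[n]$. We write $\mathcal N(v)$ for the neighbors of $v$, and $\mathcal N[U]$ for a set $U$ together with its neighbors.

**Definition 1 (Independent cascade; Kempe et al., 2003).** Fix a nonempty seed set $S_0$ and a probability $p_{wv}\in(0,1)$ for each directed edge. At step $s\ge1$, each $w\in S_{s-1}$ tries to infect each uninfected neighbor $v$, and succeeds independently with probability $p_{wv}$. The newly infected vertices form $S_s$. There is no external infection.

Put $t_v=s$ for $v\in S_s$, and $t_v=\infty$ if $v$ is never infected. The *active neighbors* of an infected non-seed $v$ are $\mathcal{NA}(v)=\mathcal N(v)\cap S_{t_v-1}$. Those whose attempts succeeded are its *infectors* $\mathcal I(v)$.

**Definition 2 (Message model with individual biases).** Fix weights $\omega_{wv}>0$, and give the seeds fixed messages in $[0,1]$. When a non-seed $v$ is infected, it uses fresh randomness to draw

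$$M_v\sim\mathcal D_v\big((1-\beta)b_v+\beta R_v\big),\qquad R_v=\frac{\sum_{w\in\mathcal I(v)}\omega_{wv}M_w}{\sum_{w\in\mathcal I(v)}\omega_{wv}}.$$

Here $\beta,b_v\in[0,1]$, and $\mathcal D_v(\mu)$ is a distribution on $[0,1]$ with mean $\mu$. Write $c_v=(1-\beta)b_v$.

The parameter $\theta$ consists of $\beta$, the biases, the noise laws and the seed messages. Let $\Theta(\tau)$ be the set of $\theta$ for which $\mathcal D_v(\mu)$ has variance at least $\tau^2$ for all non-seeds $v$ and all $\mu\in[c_v,c_v+\beta]$. Thus $\Theta(0)$ is unrestricted.

The message rule of Magner (2022) is the case $\beta=1-a$, $b_v=b$ and $\mathcal D_v=\mathcal D$, with $\omega_{wv}$ the absolute inner product of two feature vectors.

**Definition 3 (Cycle rank).** Merge $S_0$ into one vertex and delete loops and repeated edges. Let $G_t$ be the subgraph induced by this vertex and the set $\Lambda$ of infected non-seeds. It is connected, and its *cycle rank* is

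$$\chi=|E(G_t)|-|\Lambda|.$$

**Influence estimation problem.** Given $G,S_0,p,\omega$, the times $t=(t_v)$ and the messages of the infected vertices, estimate $\beta$.

Our upper bounds hold for each fixed $\theta$. They therefore also hold for random biases with any joint law, provided that these are independent of the transmission attempts and the fresh noise. The main results assume the following condition.

**(B)** All degrees are at most $\Delta$, and all $p_{wv}$ lie in $[p_0,1-p_0]$, where $p_0>0$.

### 2.2. Main theoretical results

**Averaging out the infectors.** For $A\subseteq\mathcal N(v)$, let $I$ contain each $w\in A$ independently with probability $p_{wv}$. Define $q_v(A)=\Pr[I\ne\emptyset]$ and

$$\pi_{vw}(A)=\mathbb E\left[\frac{\omega_{wv}\mathbf 1\{w\in I\}}{\sum_{u\in I}\omega_{uv}}\;\middle|\;I\neq\emptyset\right],\qquad \mu_v(A)=\sum_{w\in A}\pi_{vw}(A)M_w,$$

with $\mu_v(\emptyset)=0$. For nonempty $A$, the numbers $\pi_{vw}(A)$ sum to one.

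Specifying $t$ imposes a separate condition on the attempts to infect each vertex. Hence

$$\Pr[t]=\prod_{v\notin S_0}\varphi_v(t),\qquad \varphi_v(t)=q_v(\mathcal{NA}(v))\prod_{w\in\mathcal N(v):\,t_w+1<t_v}(1-p_{wv}),\tag{1}$$

where the factor $q_v$ is omitted if $t_v=\infty$. For the same reason, the infector sets are independent given $t$. This yields the following property.

**(F)** Given $t$ and the messages of $S_0,\dots,S_{s-1}$, the messages of $S_s$ are independent. The law of $M_v$ depends only on $\mathcal{NA}(v)$ and its messages. Its mean is $c_v+\beta\mu_v(\mathcal{NA}(v))$, and its variance is at least $\tau^2$ if $\theta\in\Theta(\tau)$.

**Derivation of the estimator.** A *probe* $U$ is either a non-seed vertex $z$ or an ordered path $(x,y,z)$ of three distinct non-seeds. It is *sealed* if no vertex outside $U$ has an active neighbor in $U$.

Suppose that $U$ is sealed. A *completion* is an assignment $\sigma$ of times to $U$ which, together with the observed times outside $U$, has positive probability and leaves $U$ sealed. Let $P_U$ be the distribution on completions proportional to $\prod_{v\in\mathcal N[U]\setminus S_0}\varphi_v$, and put

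$$J_\sigma=\mathbf 1\{t_U=\sigma\}/P_U(\sigma).$$

We call a sealed probe *usable* in the following two cases.

*Type I.* The probe is a vertex $z$ with at least two finite completions. Let $s<s'$ be the two smallest, and let $A,A'$ be the corresponding sets of active neighbors. Put

$$h=\mu_z(A')-\mu_z(A),\qquad X_U=h\,M_z\,(J_{s'}-J_s),\qquad Y_U=h^2.$$

*Type II.* The probe is a path $(x,y,z)$, and there is a step $s$ such that

$$\sigma_1=(s,s+1,s),\qquad\sigma_2=(\infty,s+1,s),\qquad\sigma_3=(s,s+1,s+2)$$

are completions and $y$ has no neighbor outside $U$ with time $s$. Take the smallest such $s$. Let $m=\mu_z(\mathcal N(z)\cap S_{s-1})$, and let $\pi_x,\pi_z$ be the two weights $\pi_{y\,\cdot}(\{x,z\})$. Put

$$X_U=(M_y-m)M_z\left(J_{\sigma_3}-\frac{J_{\sigma_1}-\pi_zJ_{\sigma_2}}{\pi_x}\right),\qquad Y_U=(M_y-m)^2J_{\sigma_3}.$$

A term with a vanishing indicator is zero, so only observed messages are used. In type II, the combination of $\sigma_1$ and $\sigma_2$ removes the influence of $z$ on $y$. This resolves the feedback described in the introduction.

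Let $K$ be the number of usable probes, and let $X$ and $Y$ be the sums of $X_U$ and $Y_U$ over them. The estimator $\hat\beta$ is $X/Y$ clipped to $[0,1]$, with $\hat\beta=0$ if $Y=0$.

**Theorem 4 (Upper bound).** Assume (B).

1. There is $C_0=C_0(\Delta,p_0)$ such that, for all $\theta\in\Theta(0)$ and $\delta\in(0,1)$, the interval
$$\big\{\beta'\in[0,1]:|X-\beta'Y|\le C_0\sqrt{K\log(2/\delta)}\big\}$$
contains $\beta$ with probability at least $1-\delta$.
2. For $\tau>0$ there is $C=C(\Delta,p_0,\tau)$ such that, for all $\theta\in\Theta(\tau)$, with probability at least $1-\delta$, both $|\hat\beta-\beta|$ and the length of this interval are at most
$$C\sqrt{\frac{\log(2/\delta)}{1+\chi}}.$$

The estimator and the interval can be computed in $O_\Delta(n)$ arithmetic operations.

The next theorem shows that no estimator has a better worst-case rate, whatever the graph. Note that the law of $\chi$ does not depend on $\theta$.

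**Theorem 5 (Lower bound on every graph).** There is $c=c(\Delta,p_0)>0$ with the following property. For all $G,S_0,p,\omega$ satisfying (B), all $k\ge0$ and $\varepsilon\in(0,1)$, and every estimator $\tilde\beta$,

$$\sup_{\theta\in\Theta(1/5)}\Pr_\theta\left[|\tilde\beta-\beta|\ge\frac{c\,\varepsilon}{\sqrt{1+k}}\right]\ge\frac{\Pr[\chi\le k]-\varepsilon}{2}.$$

This remains true if the noise is known to be Bernoulli. It also remains true if the noise laws are required to have positive densities on $[0,1]$.

**Corollary 6 (The cycle rank is the effective sample size).** Fix $\Delta$, $p_0$ and $0<\tau\le1/5$, and take any sequence of instances satisfying (B).

1. An estimator of $\beta$ that is uniformly consistent over $\Theta(\tau)$ exists if and only if $\chi\to\infty$ in probability.
2. If $\chi/k_n$ is bounded away from $0$ and $\infty$ in probability, where $k_n\ge1$, then the minimax rate is $k_n^{-1/2}$.

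For example, on a $d$-regular graph with one seed, $\chi\ge(d/2-1)n-d\cdot\#\{v:t_v=\infty\}$. For fixed $d\ge3$, a cascade that reaches all but a small enough fraction of the vertices therefore gives error $O_P(n^{-1/2})$, despite the $n$ unknown biases.

**Remark 7 (The average bias).** Given $t$, the sum $\sum_{v\in\Lambda}\big(M_v-c_v-\beta\mu_v(\mathcal{NA}(v))\big)$ is a martingale with bounded increments. If $\beta$ is bounded away from 1, substituting $\hat\beta$ therefore estimates the average of $b_v$ over $\Lambda$ at the rate of Theorem 4.

**Removing the degree bound.** Sealed probes become rare when degrees are large. In that case we compare two consecutive chances of infection.

Fix a step $s$. For each $v$ with $t_v\ge s$, let $A_v=\mathcal N(v)\cap S_{s-1}$ and $A'_v=\mathcal N(v)\cap S_s$. Write $q_v=q_v(A_v)$, $q'_v=q_v(A'_v)$ and $h_v=\mu_v(A_v')-\mu_v(A_v)$. Summing over these $v$, define

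$$X_s=\sum_v h_vM_v\big(q_v\mathbf 1\{t_v=s+1\}-(1-q_v)q'_v\mathbf 1\{t_v=s\}\big),$$

$$Y_s=\sum_vq_v(1-q_v)q'_vh_v^2,\qquad W_s=\sum_vq_v(1-q_v).$$

No enumeration of infector sets is needed. The identity $1/r=\int_0^\infty e^{-ru}\,du$ expresses each $\pi_{vw}(A)$ as a one-dimensional integral of a product over $A$.

**Theorem 8 (A confidence interval for all degrees).** Let $\mathcal F_{s-1}$ be the history of infections and messages through step $s-1$. For all $G,S_0,p,\omega$ and all $\theta\in\Theta(0)$,

$$\mathbb E\big[(X_s-\beta Y_s)^2\mid\mathcal F_{s-1}\big]\le105\,W_s.$$

Hence $|X_s-\beta Y_s|\le11\sqrt{W_s/\delta}$ with probability at least $1-\delta$. The step $s$ may be chosen on the basis of $\mathcal F_{s-1}$.

**Corollary 9 (Erdős–Rényi graphs).** Let $G\sim G(n,D/n)$, where $D\to\infty$ and $D=o(\sqrt n)$. Take one fixed seed and a fixed common transmission probability $p\in(0,1)$. Fix $\tau,a_0>0$. The weights and the parameter $\theta\in\Theta(\tau)$, with $\beta\le1-a_0$, may depend arbitrarily on $G$. If $s$ is the first step with $|S_{s-1}|\ge n/D^2$, then

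$$X_s/Y_s-\beta=O_P\big(\sqrt{D/n}\big).$$

For $D=\kappa\log n$, the sparse end of the regime studied by Magner (2022), the error is $O_P(\sqrt{\log n/n})$.

**Proposition 10 (The transmission probabilities must be constrained).** Let $G$ be a disjoint union of triangles with one seed in each, so that $\chi$ is of order $n$ in probability. Suppose that the $p_{wv}$ are known only to lie in $[1/4,3/4]$. Then every estimator errs by at least $1/18$, with probability at least $1/2$, for some $p$ and some $\theta\in\Theta(1/5)$.

**Remark 11 (Approximate knowledge suffices).** Under (B), usability does not depend on $p$, and $X_U,Y_U$ are uniformly Lipschitz in $p$. Using values in $[p_0,1-p_0]$ that are each within $\varepsilon$ of the truth changes $X$ and $Y$ by at most $C\varepsilon K$. By the proof of Theorem 4, this adds at most $C\varepsilon$ to the bound on $|\hat\beta-\beta|$.

## 3. Conclusions and future work

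With bounded degrees, nondegenerate noise and known transmission probabilities bounded away from 0 and 1, one cascade separates influence from arbitrary homophily exactly when it closes a growing number of cycles. Each cycle is worth one observation, up to constants.

Several questions remain. Our constants deteriorate rapidly with $\Delta$, and we have no matching lower bound for Corollary 9. It would be useful to identify what replaces $\chi$ when degrees grow. The hard instances in Theorem 5 have small $\beta$, so faster rates at large $\beta$ are not excluded. Finally, transmission in our model does not depend on the content of the message, and relaxing this would matter in applications.

## 4. Glossary of notation

1. $S_s$, $t_v$, $\Lambda$: generation $s$, the infection time of $v$, and the infected non-seeds.
2. $\mathcal{NA}(v)$, $\mathcal I(v)$: the active neighbors and the infectors of $v$.
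3. $\beta$, $b_v$, $c_v$: influence, bias, and $(1-\beta)b_v$.
4. $\Theta(\tau)$: parameters with noise variance at least $\tau^2$.
5. $G_t$, $\chi$: the infected graph with seeds merged, and its cycle rank.
6. $q_v(A)$, $\pi_{vw}(A)$, $\mu_v(A)$: infection probability, expected weight, and expected average message when $A$ is active.
7. $\varphi_v$: the factor of $v$ in the law of the infection times.
8. $P_U$, $J_\sigma$: the law on completions of a probe, and the inverse-probability indicator.
9. $K$, $X$, $Y$: the number of usable probes and their summed statistics.

## 5. Proofs

In Sections 5.1 and 5.2, the constants $c,C>0$ may change from line to line. They depend only on $\Delta$ and $p_0$, and on $\tau$ where the variance bound is used.

We record two consequences of (1). A vector $t$ that vanishes exactly on $S_0$ has positive probability if and only if every infected non-seed has an active neighbor. Under (B), every nonzero $\varphi_v$ lies in $[p_0^\Delta,1]$.

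Call $v\in\Lambda$ *contested* if it has at least two neighbors in $G_t$ with time at most $t_v$. Joining each $v\in\Lambda$ to one active neighbor gives a spanning tree of $G_t$ that omits $\chi$ edges. A later endpoint of an omitted edge is contested, and every contested vertex lies on an omitted edge. Hence

$$\chi/\Delta\le\#\{\text{contested vertices}\}\le2\chi.\tag{2}$$

### 5.1. Proof of the upper bound, Theorem 4

Each probe is within distance 2 of boundedly many others. We can therefore partition the probes, independently of the data, into $L=L(\Delta)$ *classes* whose members are at pairwise distance at least 3. Within a class, the sets $\mathcal N[U]$ are disjoint.

In a completion, every finite time equals $t_w+j$ for some outside neighbor $w$ of $U$ and some $j\in\{1,2,3\}$. So there are boundedly many completions, and each has $P_U(\sigma)\ge c$. In type II we also have $\pi_x\ge p_{xy}(1-p_{zy})\ge p_0^2$. Therefore

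$$|X_U|\le C,\qquad0\le Y_U\le C.\tag{3}$$

There are $O_\Delta(n)$ probes, and each requires $O_\Delta(1)$ operations. This proves the claim about running time.

**Lemma 12 (Sealed probes are independent experiments).** Fix a class. Let $\mathcal G$ record which of its probes are sealed, together with all times and messages outside the union $W$ of the sealed probes. Given $\mathcal G$, the pairs $(t_U,M_U)$ for the sealed probes are independent. Moreover, $t_U$ has law $P_U$, and given $t_U$ the messages in $U$ are generated as in (F).

*Proof.* Whether $U$ is sealed depends only on the times in $\mathcal N[U]$. Changing $t_U$ while keeping $U$ sealed does not change the active neighbors of any outside vertex. So, given the list of sealed probes and the times outside $W$, the possible values of $t_W$ form the product of the sets of completions. Each factor in (1) involves at most one probe of the class. The conditional law of $t_W$ is therefore $\prod_UP_U$.

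No vertex outside $W$ has an active neighbor in $W$. By (F), the law of the messages outside $W$ does not depend on $t_W$, and conditioning on them leaves the law of $t_W$ unchanged. The messages in $W$ may be generated last. Distinct probes are nonadjacent, so their messages are generated independently. ∎

Usability, and the quantities $s,s',h,m,\pi_x,\pi_z$, are determined by $\mathcal G$.

**Lemma 13 (The biases cancel).** Every usable probe in the class satisfies $\mathbb E[X_U-\beta Y_U\mid\mathcal G]=0$. In type II, $\mathbb E[Y_U\mid\mathcal G]\ge\tau^2$ for $\theta\in\Theta(\tau)$.

*Proof.* All expectations are conditional on $\mathcal G$. In type I,

$$\mathbb EX_U=h\big(c_z+\beta\mu_z(A')-c_z-\beta\mu_z(A)\big)=\beta h^2.$$

In type II, write $\mathbb E_i$ for expectation given $t_U=\sigma_i$. The active neighbors of $y$ under $\sigma_1,\sigma_2,\sigma_3$ are $\{x,z\}$, $\{z\}$ and $\{x\}$, respectively. Under $\sigma_3$, the only active neighbor of $z$ is $y$, because an outside neighbor with time $s+1$ would contradict the sealing of $\sigma_1$.

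The law of $M_x$ is the same under $\sigma_1$ and $\sigma_3$. The law of $M_z$ is the same under $\sigma_1$ and $\sigma_2$, with mean $c_z+\beta m$. Put

$$g=\mathbb E_3[M_y-m]=c_y-m+\beta\,\mathbb E_1M_x.$$

Under $\sigma_1$, the messages $M_x$ and $M_z$ are independent. Since $\pi_x+\pi_z=1$,

$$\begin{aligned}\mathbb E_1[(M_y-m)M_z]&=\mathbb E_1\big[(c_y-m+\beta\pi_xM_x+\beta\pi_zM_z)M_z\big]\\&=\pi_x\,g\,(c_z+\beta m)+\pi_z\,\mathbb E_2[(M_y-m)M_z].\end{aligned}$$

On the other hand,

$$\mathbb E_3[(M_y-m)M_z]=\mathbb E_3[(M_y-m)(c_z+\beta M_y)]=g\,(c_z+\beta m)+\beta\,\mathbb E_3(M_y-m)^2.$$

Substituting into the definition of $X_U$ gives $\mathbb EX_U=\beta\,\mathbb E_3(M_y-m)^2=\beta\,\mathbb EY_U$. Finally, $\mathbb E_3(M_y-m)^2\ge\tau^2$ by (F). ∎

Apply Hoeffding's inequality given $\mathcal G$ in each class, using (3), and take a union bound over the classes. With probability at least $1-\delta$,

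$$|X-\beta Y|\le C_0\sqrt{K\log(2/\delta)}.\tag{4}$$

This proves part 1.

For part 2 we use the following standard bound. Suppose that trials are performed sequentially, with outcomes $Z_i\in[0,1]$ whose conditional means given the past are at least $\rho$. Then, with probability at least $1-\delta$, simultaneously for all $j$ up to the number of trials,

$$\sum_{i\le j}Z_i\ge\rho j/2-\log(1/\delta).\tag{5}$$

Indeed, $e^{-Z}\le1-Z/2$ on $[0,1]$. So $\exp(\rho j/2-\sum_{i\le j}Z_i)$ is a supermartingale, and the maximal inequality applies.

**Lemma 14 (Usable probes carry signal).** If $\theta\in\Theta(\tau)$, then $Y\ge cK-C\log(2/\delta)$ with probability at least $1-\delta$.

*Proof.* It suffices to treat each class and type separately. For type II, apply (5) to $Y_U/C$ given $\mathcal G$, using Lemmas 12 and 13.

For type I, condition on $t$ and order the usable probes by $s'$. Their sets $A'_1,A'_2,\dots$ are disjoint. They consist of non-seeds, since $s'-1\ge s\ge1$.

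Before trial $i$, reveal the messages of all generations before $s'_i-1$ and those of $A'_1,\dots,A'_{i-1}$. This determines $h_1,\dots,h_{i-1}$ and the subtracted term in $h_i$. By (F), the messages in $A'_i$ are conditionally independent with variance at least $\tau^2$. Hence the conditional mean of $h_i^2$ is at least $\tau^2\sum_w\pi_{zw}(A'_i)^2\ge\tau^2/\Delta$. Now apply (5). ∎

**Lemma 15 (Cycles produce usable probes).** With probability at least $1-\delta$, we have $K\ge c\chi-C\log(2/\delta)$.

*Proof.* Say that $v$ is *exposed* at step $s$ if $t_v\ge s$ and $v$ has a neighbor in $S_{s-1}$. A probe has an *opportunity* at step $s$ in each of the following situations, all determined by $S_0,\dots,S_{s-1}$.

- (a) The probe is an exposed vertex $z$ that has a neighbor with time at most $s-2$, but none with time $s-3$.
- (b) The probe is an exposed vertex $z$ that has an exposed neighbor $w$.
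- (c) The probe is $(x,y,z)$, where $x$ and $z$ are exposed and $t_y\ge s$.

*Every contested vertex belongs to a probe that has an opportunity.* Let $v$ be contested, with $t_v=s$. Use the first of the following cases that applies.

1. A neighbor has time $s$. Then (b) holds at step $s$.
2. A neighbor has time $s-3$. Take $y\in\mathcal{NA}(v)$ and $x\in\mathcal{NA}(y)$. Then $(x,y,v)$ satisfies (c) at step $s-2\ge1$.
3. A neighbor has time at most $s-2$. Then (a) holds at step $s$.
4. Otherwise, $v$ has two distinct active neighbors $x,z$ in $G_t$. Since the seeds are merged, $s\ge2$. Then $(x,v,z)$ satisfies (c) at step $s-1$.

By (2), at least $\chi/(3\Delta)$ probes have an opportunity.

*An opportunity makes the probe usable with probability at least $c$.* Realize the cascade with an independent Bernoulli$(p_{wv})$ coin for each directed edge and each step. Consider the coins on edges pointing into $\mathcal N[U]$ at steps $s,\dots,s+3$. There are at most $12\Delta(\Delta+1)$ of them. We can prescribe their values so that the only infections in $\mathcal N[U]$ during these steps are the following:

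- in (a), $z$ at step $s$;
- in (b), $z$ and $w$ at step $s$;
- in (c), $x$ and $z$ at step $s$, and $y$ at step $s+1$.

The prescription has probability at least $p_0^{12\Delta(\Delta+1)}$. When it occurs, $U$ is sealed, whatever happens later.

In (b), both $s$ and $s+1$ are completions. In (c), the assignments $\sigma_1,\sigma_2,\sigma_3$ are completions, and $y$ has no outside neighbor with time $s$. In (a), let $r$ be the largest time of a neighbor that is at most $s-2$. Since $r\ne s-3$, either $r+2=s$ or $r<r+2\le s-2$. No neighbor has time $r+2$ in either case, so $r+1$ and $s$ are distinct completions. In all three situations $U$ is usable.

*Combining the trials.* Fix a class and reveal the coins as follows. At step $s$, for each probe whose first opportunity is at $s$, reveal the coins just described. Then reveal the remaining coins of step $s$. The coins of each trial are fresh, because the sets $\mathcal N[U]$ are disjoint and each probe is tried only once. Apply (5) and sum over the classes. ∎

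**Completing the proof.** Intersect the events in (4) and Lemmas 14 and 15, each taken with $\delta/3$. If $\chi\ge C\log(2/\delta)$ for a large enough $C$, then $K\ge c\chi$ and $Y\ge cK$. The error and the length of the interval are then at most

$$\frac{C\sqrt{K\log(2/\delta)}}{Y}\le C\sqrt{\frac{\log(2/\delta)}{1+\chi}}.$$

For smaller $\chi$, the claimed bound exceeds 1 once its constant is large enough. ∎

### 5.2. Proof of the lower bound, Theorem 5, and of Corollary 6

We compare influence without homophily to homophily without influence. The biases in the second model are chosen before the cascade runs. We build them so that they imitate influence along any tree that the cascade might follow.

Use the coordinates $\xi_v=2M_v-1$, and give every seed $\xi_v=0$. Let $\nu$ be uniform on $\{-1,1\}$ for the Bernoulli version, and uniform on $[-1,1]$ for the version with densities. Put $m_2=\int\xi^2d\nu\ge1/3$. Fix $\beta_1>0$ such that $\lambda=\beta_1/m_2$ is below a small constant depending on $\Delta$ and $p_0$. Let $G'$ be $G$ with the seeds deleted.

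**Influence without homophily.** Under $P_1$, take $\beta=\beta_1$ and $b_v=1/2$. In the new coordinates, let the noise law with mean $m$ be $(1+m\xi/m_2)\,\nu(d\xi)$. This is linear in $m$, so the infectors can be averaged out. Given $t$, the density of $\xi_\Lambda$ with respect to $\nu^\Lambda$ is

$$f_1(\xi)=\prod_{v\in\Lambda}\Big(1+\lambda\,\xi_v\sum_{w\in\mathcal{NA}(v)}\pi_{vw}\xi_w\Big),\qquad\pi_{vw}=\pi_{vw}(\mathcal{NA}(v)).$$

**Homophily without influence.** Under $P_0$, take $\beta=0$. Independently of the cascade, draw signs $\eta_e$ on the edges of $G'$ and values $\xi_v$ on its vertices. Their joint density, relative to uniform signs and $\nu$, is proportional to

$$\prod_{e=uv\in E(G')}(1+\sqrt\lambda\,\eta_e\xi_u)(1+\sqrt\lambda\,\eta_e\xi_v).$$

Given $\eta$, the $\xi_v$ are independent. Let $b_v$ and $\mathcal D_v(b_v)$ be the conditional mean and law of $M_v$. This exhibits $P_0$ as a mixture of models with $\beta=0$.

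In both constructions, all noise laws have density at least $1/2$ relative to $\nu$. Messages therefore have variance at least $m_2/8\ge1/24$, and all the parameters lie in $\Theta(1/5)$. If $\nu$ is uniform on $\{-1,1\}$, all noise laws are Bernoulli.

Averaging over $\eta$ gives each edge the factor $1+\lambda\xi_u\xi_v$. Let $O$ be the set of uninfected vertices. Given $t$, the density of $\xi_\Lambda$ under $P_0$ is

$$f_0(\xi)\propto Z(\xi)\prod_{uv\in E(G'[\Lambda])}(1+\lambda\xi_u\xi_v),\qquad Z(\xi)=\int\prod_{\substack{uv\in E(G')\\ \{u,v\}\cap O\ne\emptyset}}(1+\lambda\xi_u\xi_v)\,d\nu^O.$$

An *excursion* of length $\ell\ge1$ is a walk $(v,x_1,\dots,x_\ell,u)$ in $G'$ with $u,v\in\Lambda$ and distinct $x_i\in O$. We allow $u=v$ only if $\ell\ge2$. Let $N_\ell$ be the number of excursions of length $\ell$, and put

$$\Gamma=\sum_{\ell\ge1}(2\lambda)^{\ell-1}N_\ell.$$

**Lemma 16 (Only cycles and excursions distinguish the models).** For every $t$ of positive probability, $\mathrm{KL}(f_1\|f_0)\le C\lambda^2(\chi+\Gamma)$.

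*Proof.* Put $H=\log(f_0/f_1)$. Let $o_v(H)$ be the largest change in $H$ caused by changing $\xi_v$ alone. We first show that

$$\sum_{v\in\Lambda}o_v(H)^2\le C\lambda^2(\chi+\Gamma).\tag{6}$$

*The part $H-\log Z$.* Use the spanning tree from (2). If $v$ has exactly one active neighbor in $G_t$, its factor in $f_1$ cancels the factor of its tree edge in $f_0$. When that neighbor is the merged seed, both factors are absent.

What remains are at most $\chi$ factors from omitted edges, and two factors for each of the at most $\chi$ vertices with several active neighbors in $G_t$. The logarithm of each factor has absolute value at most $2\lambda$ and involves at most $\Delta+1$ variables. Each variable occurs in boundedly many factors. This part contributes at most $C\lambda^2\chi$ to (6).

*The part $\log Z$.* Fix $v\in\Lambda$. Up to a factor that does not depend on $\xi_v$, the function $Z$ equals

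$$\mathbb E\prod_{x\in\mathcal N(v)\cap O}(1+\lambda\xi_v\xi_x).\tag{7}$$

The expectation is over $\xi_O$, weighted by the factors of the edges that meet $O$ and avoid $v$. Expand each of those factors as

$$1+\lambda\xi\xi'=(1-\lambda)+\lambda(1+\xi\xi'),$$

and call the edge *open* when the second term is chosen. This defines a joint law of $\xi_O$ and the open edges.

Given $\xi_O$, edges are open independently, each with probability at most $2\lambda$. Given the open edges, the open clusters in $O$ are independent. A cluster with no open edge to $\Lambda$ has a law that is invariant under reversing all its signs.

Suppose that no excursion starting at $v$ has all of its edges that avoid $v$ open. Then the neighbors of $v$ in $O$ lie in distinct clusters, none attached to $\Lambda$. The conditional expectation of the product in (7) is then exactly 1.

The complementary event has probability at most $\min(1,\Gamma_v)$, where $\Gamma_v$ is the part of $\Gamma$ from excursions starting at $v$. The product always lies within $2\Delta\lambda\le1/2$ of 1. Hence $o_v(\log Z)\le C\lambda\min(1,\Gamma_v)$. Squaring and summing over $v$ completes the proof of (6).

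*From oscillations to divergence.* Under $f_1$, reveal the variables in order of infection time. Compare two values of $\xi_v$, and couple the subsequent variables maximally, one at a time. The probabilities $d_u$ of disagreement satisfy $d_u\le\lambda\sum_w\pi_{uw}d_w$ for every $u$ after $v$.

Let $\Pi=(\pi_{uw})_{u,w\in\Lambda}$. It follows that the increment at $v$ of the Doob martingale of $H$ has conditional range at most

$$r_v=\sum_uo_u(H)\,\big[(\mathrm{Id}-\lambda\Pi)^{-1}\big]_{uv}.$$

The row sums of $\Pi$ are at most 1 and its column sums are at most $\Delta$. So $\|\lambda\Pi\|_2\le\lambda\sqrt\Delta\le1/2$, and $\sum_vr_v^2\le4\sum_uo_u(H)^2$. Since $\mathbb E_{f_1}e^H=1$, Hoeffding's lemma gives

$$\mathrm{KL}(f_1\|f_0)=\log\mathbb E_{f_1}e^{H-\mathbb E_{f_1}H}\le\frac18\sum_vr_v^2.$$

Together with (6), this proves the lemma. ∎

Excursions are cycles that the cascade could have closed but did not. The next lemma controls them by the cycles that it did close.

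**Lemma 17 (Excursions are dominated by cycles).** If $\lambda$ is small enough, then $\mathbb E[\Gamma/(1+\chi)]\le C$.

*Proof.* Let $t$ have positive probability, and let $\gamma=(v,x_1,\dots,x_\ell,u)$ be one of its excursions. Define $t'$ by $t'_{x_i}=t_v+i$, leaving all other times unchanged. Every infected non-seed still has an active neighbor. At most $(\Delta+1)\ell$ factors in (1) change, and at most $\Delta\ell$ edges are added to $G_t$. Therefore

$$\Pr[t]\le C^\ell\Pr[t'],\qquad1+\chi(t')\le(1+\Delta\ell)(1+\chi(t)).$$

One of $x_\ell$ and $u$ is contested under $t'$. Indeed, if $t_u\le t'_{x_\ell}$, then both neighbors of $x_\ell$ on $\gamma$ have time at most $t'_{x_\ell}$. Otherwise, both $x_\ell$ and an original active neighbor of $u$ precede $u$.

By (2), a given $t'$ therefore arises from at most $4\chi(t')\Delta^{\ell+1}$ walks $\gamma$. The pair $(t',\gamma)$ determines $t$. Consequently,

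$$\mathbb E\frac{N_\ell}{1+\chi}\le\sum_{t'}C^\ell\Pr[t']\,\frac{4\chi(t')\Delta^{\ell+1}(1+\Delta\ell)}{1+\chi(t')}\le C_1^\ell$$

for some $C_1=C_1(\Delta,p_0)$. Multiply by $(2\lambda)^{\ell-1}$ and sum over $\ell$, taking $\lambda\le1/(4C_1)$. ∎

**Completing the proof.** Lemmas 16 and 17 give $\mathbb E[\mathrm{KL}(f_1\|f_0)/(1+\chi)]\le C\beta_1^2$. Take $\beta_1=2c\varepsilon/\sqrt{1+k}$ with $c$ small. By the Pinsker and Cauchy–Schwarz inequalities,

$$\mathbb E\big[\mathrm{TV}(f_0,f_1)\mathbf 1\{\chi\le k\}\big]\le\sqrt{C(1+k)\beta_1^2}\le\varepsilon.$$

The times have the same law under both models. Hence

$$P_0[\tilde\beta\ge\beta_1/2]+P_1[\tilde\beta<\beta_1/2]\ge\Pr[\chi\le k]-\varepsilon.$$

One of the two terms is at least half of the right side. If it is the first, the same bound holds for some component of the mixture $P_0$. This proves Theorem 5. ∎

**Proof of Corollary 6.** The upper bounds follow from Theorem 4. If $\chi$ does not tend to infinity in probability, there are fixed $k$ and $\varepsilon>0$ with $\Pr[\chi\le k]\ge2\varepsilon$ along a subsequence. Theorem 5 then rules out uniform consistency. For part 2, apply Theorem 5 with $\varepsilon=1/4$ and with $k$ a large multiple of $k_n$. ∎

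### 5.3. Proof of the theorem for all degrees, Theorem 8

Condition on $\mathcal F_{s-1}$. Put $B_v=\mathbf 1\{t_v=s\}$, $m_v=c_v+\beta\mu_v(A_v)$ and $m_v'=c_v+\beta\mu_v(A'_v)$. Then $m_v,m'_v\in[0,1]$ and $m'_v-m_v=\beta h_v$. Direct expansion gives $X_s-\beta Y_s=\sum_vT_v+\sum_vT'_v$, where

$$T_v=-q'_vh_v\big[m'_v\,q_v(B_v-q_v)+(1-q_v)(B_vM_v-q_vm_v)\big],$$

$$T'_v=q_vh_v\big[M_v\mathbf 1\{t_v=s+1\}-(1-B_v)q'_vm'_v\big].$$

Given $\mathcal F_s$, the $T'_v$ are independent and centered, with variance at most $q_v^2(1-B_v)$. The $T_v$ are $\mathcal F_s$-measurable. So the two sums are orthogonal, and $\mathbb E(\sum_vT'_v)^2\le W_s$.

The pairs $\zeta_v=(B_v,B_vM_v)$ are independent. Each $T_v$ is a sum of two products of the form $\alpha g$. Here $\alpha$ is a centered function of $\zeta_v$ with $\mathbb E\alpha^2\le q_v(1-q_v)$. The factor $g$ does not depend on $\zeta_v$. It equals $q'_vF(\mu_v(A'_v))$, where $F$ is 2-Lipschitz on $[0,1]$ and $|F|\le1$.

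We bound the effect on $g$ of deleting one vertex $w$ from $A'_v$. Write $(q',\mu')$ for the infection probability and expected average before the deletion, and $(q'',\mu'')$ for their values after it. Put $\pi_w=\pi_{vw}(A'_v)$.

Let the weighted average of an empty set of infectors be zero. Deleting $w$ then changes both the weighted average and the indicator of nonemptiness by at most the normalized weight of $w$. That weight has expectation $q'\pi_w$. Hence

$$|q'-q''|\le\pi_w,\qquad|q'\mu'-q''\mu''|\le\pi_w.$$

These imply $q''|\mu'-\mu''|\le2\pi_w$, so $g$ changes by at most $5\pi_w$.

Let $\mathbb E_w$ average over $\zeta_w$ alone. The value of $g$ with $w$ deleted does not depend on $\zeta_w$. Therefore

$$\sum_{w\neq v}\mathbb E(g-\mathbb E_wg)^2\le25\,\mathbb E\sum_{w\in A'_v}\pi_w^2\le25.$$

It follows that $\mathbb ET_v^2\le4q_v(1-q_v)$ and $\sum_{w\ne v}\mathbb E(T_v-\mathbb E_wT_v)^2\le100\,q_v(1-q_v)$.

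The operators $\mathbb E_w$ are commuting orthogonal projections, and $\mathbb E_vT_v=0$. So for $v\ne w$,

$$\mathbb E[T_vT_w]=\mathbb E\big[(T_v-\mathbb E_wT_v)(T_w-\mathbb E_vT_w)\big].$$

Using $ab\le(a^2+b^2)/2$, we obtain $\mathbb E(\sum_vT_v)^2\le104\,W_s$. This proves the moment bound, and Chebyshev's inequality gives the interval. For a step chosen from the past, apply the result on each event $\{s=j\}$. ∎

### 5.4. Proof of the Erdős–Rényi bound, Corollary 9

Here constants may depend on $p$. The phrase "with high probability" means with probability $1-o(1)$.

**Many vertices have two chances of infection.** Reveal the edges at a vertex when it becomes active. Suppose that $|S_j|<n/D^2$ and that at least $n/2$ vertices are uninfected. For large $n$, the size $|S_{j+1}|$ is then conditionally binomial with mean between $pD|S_j|/3$ and $pD|S_j|$. By Chernoff's bound, it lies between $pD|S_j|/4$ and $2pD|S_j|$, except with probability $2e^{-cD|S_j|}$.

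These failure probabilities sum to $o(1)$. So with high probability $2\le s<\infty$, only $o(n)$ vertices are infected before step $s$, and

$$\mathcal L:=D|S_{s-1}|\in[n/D,\,2n].$$

For the uninfected vertices, the numbers $|A_v|$ are independent binomials with mean $\mathcal L/n\le2$. With high probability, at most $2\mathcal L$ of them are nonzero, so $W_s\le2\mathcal L$. Also with high probability, $|S_s|\ge c\mathcal L$, and at least $c\mathcal L$ vertices have $|A_v|=1$ and $t_v>s$.

Each of the latter vertices independently has a neighbor in $S_s$ with probability at least $1-(1-D/n)^{c\mathcal L}\ge1-e^{-c}$. With high probability there is therefore a set $Q$, determined by $G$ and $t$, with $|Q|\ge c\mathcal L$, such that every $v\in Q$ has $A_v=\{w(v)\}$ and $A'_v\ne\emptyset$. In particular,

$$Y_s\ge p^2(1-p)\sum_{v\in Q}h_v^2.$$

With high probability, the maximum degree $\Delta_G$ is $O(D+\log n)$, which is $o(|Q|)$.

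**The contrasts are not small.** Condition on $G$, on $t$, and on the messages through step $s-2$. For $u\in S_{s-1}\cup S_s$, let $\epsilon_u$ be $M_u$ minus its conditional mean in (F), so that $|\epsilon_u|\le1$. For $v\in Q$,

$$h_v=h_v^0+\sum_{u\in S_{s-1}}T_{vu}\epsilon_u+\sum_{x\in A'_v}\pi_{vx}(A'_v)\epsilon_x,$$

where $h_v^0\in[-1,1]$ is fixed by the conditioning and

$$T_{vu}=\beta\sum_{x\in A'_v}\pi_{vx}(A'_v)\,\pi_{xu}(\mathcal{NA}(x))-\mathbf 1\{u=w(v)\}.$$

Thus $\sum_u|T_{vu}|\le2$ and $T_{v,w(v)}\le-a_0$.

Consider $\Psi=-\sum_{v\in Q}h_v\epsilon_{w(v)}$. Its mean is at least $a_0\tau^2|Q|$. Let $n_u=\#\{v\in Q:w(v)=u\}$, so that $\sum_un_u^2\le\Delta_G|Q|$. The three terms of $h_v$ contribute to $\Psi$ as follows.

- The first gives a linear form in the independent variables $\epsilon_u$, with variance at most $\sum_un_u^2$.
- The second gives a quadratic form in these variables. Its matrix has squared Frobenius norm at most $4\sum_un_u^2$, so its variance is at most $8\sum_un_u^2$.
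- The third is centered given the earlier generations. Its variance is at most $\sum_x\big(\sum_{v\in Q}\pi_{vx}(A'_v)\big)^2\le\Delta_G|Q|$.

So $\operatorname{Var}\Psi=O(\Delta_G|Q|)=o(|Q|^2)$, and $\Psi\ge a_0\tau^2|Q|/2$ with high probability. By Cauchy–Schwarz,

$$\sum_{v\in Q}h_v^2\ge\Psi^2/|Q|\ge a_0^2\tau^4|Q|/4.$$

Theorem 8 now gives $|X_s/Y_s-\beta|=O_P(\sqrt{W_s}/Y_s)=O_P(\mathcal L^{-1/2})=O_P(\sqrt{D/n})$. ∎

### 5.5. Proof of the non-identifiability result, Proposition 10

Use Bernoulli noise, seed messages $1/2$, and $\xi_v=2M_v-1$. Treat the triangles independently. In a triangle with seed $o$ and other vertices $x,y$, let $p_{ox}=p_{oy}=P$, where $P$ is uniform on $\{1/4,3/4\}$. Set all other transmission probabilities to $1/2$.

In the first model, $\beta=1/9$ and $b_x=b_y=1/2$. The correlation $\mathbb E[\xi_x\xi_y\mid t]$ is $0$ when $(t_x,t_y)=(1,1)$. It is $1/9$ when the times are $(1,2)$ or $(2,1)$.

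In the second model, $\beta=0$. With a fair random sign, set $(2b_x-1,2b_y-1)=\pm(1/2,1/2)$ if $P=1/4$, and $\pm(1/6,-1/6)$ if $P=3/4$. The correlations given $P$ are then $1/4$ and $-1/36$.

The times $(1,1)$ have probability $P^2$, so the correlation given these times is $(1/4-9/36)/10=0$. The times $(1,2)$ and $(2,1)$ each have probability $P(1-P)/2$, which is the same for both values of $P$. The correlation given either is therefore $(1/4-1/36)/2=1/9$.

In both models the times have the same law, and every observed $\xi_v$ has mean zero given the times. The law of two signs is determined by their means and correlation. The observations therefore have exactly the same distribution under a mixture with $\beta=1/9$ and a mixture with $\beta=0$. All components lie in $\Theta(1/5)$, which proves the claim. ∎

## References

A. Anagnostopoulos, R. Kumar, and M. Mahdian. Influence and correlation in social networks. In *KDD*, 2008.

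P. M. Aronow and C. Samii. Estimating average causal effects under general interference, with application to a social network experiment. *Annals of Applied Statistics*, 11(4):1912–1947, 2017.

J. Besag. Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society, Series B*, 36, 1974.

K. Borusyak and P. Hull. Nonrandom exposure to exogenous shocks. *Econometrica*, 91, 2023.

Y. Bramoullé, H. Djebbari, and B. Fortin. Identification of peer effects through social networks. *Journal of Econometrics*, 150, 2009.

D. A. Clark. Sensitivity bounds and conservative inference for contagion under latent homophily. arXiv:2606.18197, 2026.

R. G. Edwards and A. D. Sokal. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Physical Review D*, 38, 1988.

N. Egami and E. J. Tchetgen Tchetgen. Identification and estimation of causal peer effects using double negative controls for unmeasured network confounding. *Journal of the Royal Statistical Society, Series B*, 86, 2024.

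W. Evans, C. Kenyon, Y. Peres, and L. J. Schulman. Broadcasting on trees and the Ising model. *Annals of Applied Probability*, 10, 2000.

N. E. Friedkin and E. C. Johnsen. Social influence and opinions. *Journal of Mathematical Sociology*, 15, 1990.

A. Hayes and K. Levin. Peer effects in the linear-in-means model may be inestimable even when identified. arXiv:2410.10772, 2024.

D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, 2003.

L. Kontorovich and K. Ramanan. Concentration inequalities for dependent random variables via the martingale method. *Annals of Probability*, 36, 2008.

A. Magner. Local central limit theorems for approximate maximum likelihood estimation of network information spreading models. Manuscript, 2022.

C. F. Manski. Identification of endogenous social effects: The reflection problem. *Review of Economic Studies*, 60, 1993.

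E. McFowland III and C. R. Shalizi. Estimating causal peer influence in homophilous social networks by inferring latent locations. *Journal of the American Statistical Association*, 118, 2023.

C. R. Shalizi and A. C. Thomas. Homophily and contagion are generically confounded in observational social network studies. *Sociological Methods & Research*, 40, 2011.

W. Thompson, M. Tian, L. Huynh, A. Wiedemann, V. Modisette, P. S. Chodrow, and H. Z. Brooks. Learning social influence with unobserved attention. arXiv:2610.12616, 2026.

G. Ver Steeg and A. Galstyan. Statistical tests for contagion in observational social network studies. In *AISTATS*, 2013.
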